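\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tow}{tower}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{The Median is Harder than the Maximum:\\ Arbitrary Accuracy Takes $\Theta(d\log^*d)$ ReLU Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many neurons a layered ReLU network needs in order to approximate the median of $d$ inputs to arbitrary accuracy. With no restriction on the depth or the weights, the answer is $\Theta(d\log^*d)$. The maximum needs only $\Theta(d)$ neurons, so the median is strictly harder. We also show that the optimal depth for arbitrary accuracy at linear width is $\Theta(\log\log d)$, for both functions. The lower bounds already hold at squared error $\exp(-d\log^2d)$ under the uniform distribution on the unit hypercube. These results answer two questions of Dutta, Safran and Valiant, whose constant-depth, linear-width network for the median has an error floor of $\exp(-d^{\Omega(1)})$. Finally, we prove that computing the median exactly takes $\Omega(d\log\log\log d)$ neurons at any depth, which is asymptotically more than approximating it arbitrarily well.
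\end{abstract}

\section{Introduction}

Order statistics are a basic test case for the expressive power of neural networks. They are piecewise linear and $1$-Lipschitz, so the oscillation arguments behind many neural network lower bounds say little about them. The maximum of $d$ numbers is computed exactly by a tournament with $\Ocal(d)$ neurons \cite{arora}. It can also be approximated arbitrarily well with width $\Ocal(d)$ and depth $\Ocal(\log\log d)$, by increasing the weights of one fixed architecture \cite{srv}. The median has no comparable recursive structure. The standard construction for it uses a sorting network, which gives $\Ocal(d\log d)$ neurons and depth $\Ocal(\log d)$ \cite{aks}.

Dutta, Safran and Valiant \cite{dsv} recently showed that linear width and \emph{constant} depth suffice to approximate the median on the uniform distribution over $[0,1]^d$. Their network relies on the randomness of its input, and its error bound contains a term $\exp(-d^{\Omega(1)})$ that larger weights do not reduce. They ask two questions \cite[Section~5]{dsv}. Is the median provably harder than the maximum? Can a network of constant depth and linear width reach arbitrary accuracy by scaling its weights?

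We answer the first question positively and the second negatively, in both cases with matching upper and lower bounds. Table~\ref{tab} summarizes the resulting picture. Section~\ref{sec:prelim} fixes the model, Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds and explain the main ideas, and Section~\ref{sec:summary} lists what remains open. Complete proofs are in the appendices.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & Maximum & Median\\
\midrule
Size, error $\exp(-d^{c})$ for a small $c>0$ & $\Theta(d)$ & $\Theta(d)$ \cite{dsv}\\
Size, arbitrary accuracy & $\Theta(d)$ & $\Theta(d\log^*d)$ (new)\\
Size, exact computation & $\Theta(d)$ & $\Omega(d\log\log\log d)$ (new)\\
Depth at linear width, arbitrary accuracy & $\Theta(\log\log d)$ & $\Theta(\log\log d)$ (new)\\
\bottomrule
\end{tabular}
\caption{The bounds for the maximum are from \cite{arora,srv}, except for the depth lower bound, which is new.}
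\label{tab}
\end{table}

\subsection*{Our contributions}
\begin{itemize}
\item We construct an architecture with $\Ocal(d\log^*d)$ neurons that approximates the median to arbitrary accuracy (Theorem~\ref{thm:size-up}). We prove that this size is optimal among networks of any depth and with any real weights (Theorem~\ref{thm:size-low}). To our knowledge, this is the first superlinear lower bound on the number of neurons for an order statistic that does not restrict the depth.
\item We show that width $\Ocal(d)$ and depth $\Ocal(\log\log d)$ suffice for arbitrary accuracy for every order statistic (Theorem~\ref{thm:depth-up}), and that this depth is necessary for every order statistic (Theorem~\ref{thm:depth-low}). In particular, the linear-width construction of \cite{srv} for the maximum has optimal depth up to a constant factor.
\item We prove that the exact median requires $\Omega(d\log\log\log d)$ neurons (Theorem~\ref{thm:exact}). This separates exact computation from arbitrarily accurate approximation, with no assumption on the depth.
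\end{itemize}

\subsection*{Additional related work}

\paragraph{Exact computation.} Brunck et al.\ \cite{brunck} recently proved that two hidden layers represent every continuous piecewise linear (CPWL) function, which leaves size as the main resource to understand. Safran \cite{safran} used Tur\'an's theorem to prove superlinear width bounds for the exact maximum at depths below $\log\log d$, and \cite{dsv} transferred them to the median by a reduction. No reduction from the maximum can separate the two functions. Theorem~\ref{thm:depth-low} is a robust version of Safran's argument that applies to approximation with unbounded weights. Its exponent is weaker by one layer.

\paragraph{Parallel comparison algorithms.} In Valiant's model \cite{valiant}, with $d$ comparisons per round, both the maximum and the median take $\Theta(\log\log d)$ rounds \cite{valiant,akss}. Alon and Azar \cite{alonazar} showed that finding an element in the top half takes $\Theta(\log^*d)$ rounds. Their result is the origin of the $\log^*$ in our bounds, and our adversary follows the colouring approach used in that model. Results there do not transfer directly in either direction. A comparison algorithm computes transitive closures and moves data for free, while a neuron can test an arbitrary affine function of all the inputs.

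\paragraph{Circuits and sketches.} The proof of Theorem~\ref{thm:exact} adapts the idea of deterministic restrictions, which Chaudhuri and Radhakrishnan \cite{cr} used for Boolean circuits. Our constructions use samplers, in the spirit of the expanders in \cite{akss}, and the peeling decoder of invertible Bloom lookup tables \cite{iblt}. Bootstrapping in $\log^*$ stages also appears in Boolean circuits for compaction and selection \cite{als}. The size of those circuits grows with the precision of the inputs.

\section{Preliminaries and notation}\label{sec:prelim}

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$ and $\relu{z}=\max\{0,z\}$. For $\bx\in\reals^d$, let $\Rcal_r(\bx)$ be its $r$-th smallest coordinate, and let $\med=\Rcal_{\lceil d/2\rceil}$. The reflection $\bx\mapsto\mathbf 1-\bx$ exchanges the ranks $r$ and $d+1-r$, so lower bounds only need to be proved for $r\le\lceil d/2\rceil$. Let $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$, and let $\log^*n$ be the least $i$ with $\tow(i)\ge n$. Logarithms without a subscript are natural.

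\paragraph{Neural networks.} We use the model of \cite{srv,dsv}. Each hidden neuron applies $\relu{\cdot}$ to an affine function of the preceding layer, and the output is an affine function of the last hidden layer. There are no skip connections. The \emph{size} is the number of hidden neurons, the \emph{width} is the size of the largest hidden layer, and the \emph{depth} is one more than the number of hidden layers. An \emph{architecture} is a sequence of layer sizes.

\paragraph{Approximation error.} For a network $\Ncal$ and a target $f$, let
\[
\err(\Ncal,f)=\int_{[0,1]^d}\big(\Ncal(\bx)-f(\bx)\big)^2\,d\bx .
\]
An architecture approximates $f$ \emph{to arbitrary accuracy} if for every $\epsilon>0$ some choice of its weights gives $\err(\Ncal,f)\le\epsilon$. The architecture may not depend on $\epsilon$.

\section{Approximating the median to arbitrary accuracy}\label{sec:upper}

Both constructions are deterministic selection algorithms, built from units that either pass a real value or replace it by zero according to the sign of an affine test. Two ReLU neurons with large weights imitate such a unit outside a set of arbitrarily small measure.

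\subsection{Depth $\Ocal(\log\log d)$ and width $\Ocal(d)$}

\begin{theorem}\label{thm:depth-up}
For every $d\ge3$ and $r\in[d]$, there is an architecture of width $\Ocal(d)$ and depth $\Ocal(\log\log d)$ that approximates $\Rcal_r$ to arbitrary accuracy.
\end{theorem}

The proof is in Appendix~\ref{app:depth-up}. Its main ingredient is a way to find a representative sample of an arbitrary input. Among many fixed small samples, most are representative, but we cannot afford to test each of them against the whole input. We instead place the samples on the vertices of a hypercube and compare only neighbours. By the triangle inequality, the error of a sample is essentially at most the average discrepancy accumulated along the paths from it to all other vertices. This bound is a \emph{fixed linear function} of the discrepancies between neighbours, so a single neuron evaluates it.

Iterating this step finds two pivots that enclose the target in $\Ocal(\log^*d)$ layers. Once only $d/\mathrm{polylog}(d)$ candidates remain, it takes $\Ocal(1)$ layers. Each pair of pivots reduces the fraction of candidates from $1/n$ to $1/n^{1+\Omega(1)}$.

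\subsection{Size $\Ocal(d\log^*d)$}

\begin{theorem}\label{thm:size-up}
For every $d\ge2$ and $r\in[d]$, there is an architecture of size $\Ocal(d\log^*d)$ and width $\Ocal(d)$ that approximates $\Rcal_r$ to arbitrary accuracy.
\end{theorem}

\subsubsection{Proof sketch of Theorem~\ref{thm:size-up}}

The previous construction copies the whole input through every layer. Now the layers have to shrink geometrically, with $\Ocal(\log^*d)$ layers per halving at the start.

\paragraph{Packing step.} A pair of pivots leaves a small constant fraction of the entries as candidates, at arbitrary positions. We split the candidates into $\Ocal(\log^*d)$ classes according to how strongly their positions are clustered, and store each class in a short linear sketch. The sketches of the more clustered classes take longer to decode, but these classes are also far smaller.

\paragraph{Scheduling step.} Waiting for all the decoders would be too expensive. The next halving therefore starts while the slow decoders are still running. The candidates they hold are few enough to be treated as an error in the rank of the target. As the list shrinks, longer pauses become affordable, and each class is recovered before it becomes significant. The full proof is in Appendix~\ref{app:size-up}.

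\section{Lower bounds}\label{sec:lower}

The proofs for this section are in Appendix~\ref{app:lower}. We begin with depth.

\begin{theorem}\label{thm:depth-low}
Let $r\in[d]$, $k\ge2$ and $d\le w\le\frac1{24}d^{1+\frac{1}{2^{k-1}-1}}$. Every ReLU network $\Ncal$ of depth $k$ and width at most $w$ satisfies
\[
\err(\Ncal,\Rcal_r)\ge d^{-\Ocal(kd)} .
\]
\end{theorem}

Thus a network of width $\Ocal(d)$ needs depth $\log_2\log d-\Ocal(1)$ to reach error $\exp(-d\log^2d)$, whatever its weights. In particular, no construction of constant depth and linear width avoids an error floor. The next theorem shows that for the median, an error floor persists at linear size even when the depth is unrestricted.

\begin{theorem}\label{thm:size-low}
There is a function $K(C)\le\tow(\Ocal(C))$ with the following property. If $C\ge1$ and $K(C)\le r\le\lceil d/2\rceil$, then every ReLU network $\Ncal$ of size at most $Cd$ satisfies
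\[
\err(\Ncal,\Rcal_r)\ge d^{-K(C)\,d}.
\]
In particular, there is $c>0$ such that for all large $d$, every network of size at most $c\,d\log^*d$ has $\err(\Ncal,\med)>\exp(-d\log^2d)$.
\end{theorem}

The reason for the difference between the two functions is that one comparison can rule out an input as the maximum, whereas ruling it out as the median involves half of the other inputs. We find a region on which the first $\Omega(\log^*d)$ layers are affine and on which each of $3d/4$ coordinates can still be the median. If one of these layers had fewer than $3d/4$ neurons, it would be constant in a direction along which the median changes.

For exact computation the region may be arbitrarily small, and we can control more layers.

\begin{theorem}\label{thm:exact}
There is $c>0$ such that for all sufficiently large $r$ and all $d$ with $r\le\lceil d/2\rceil$, every ReLU network that equals $\Rcal_r$ on $[0,1]^d$ has size at least $c\,d\log\log\log r$.
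\end{theorem}

Here we show that, after fixing a quarter of the inputs, every neuron in the first $\ell$ layers is a linear combination of functions of few variables. The number of variables is doubly exponential in $\ell$, where the previous argument loses a tower.

\section{Summary and future work}\label{sec:summary}

The size needed for the median depends on the accuracy, while the size needed for the maximum does not. The median takes linear size at error $\exp(-d^c)$, size $\Theta(d\log^*d)$ at every positive error up to $\exp(-d\log^2d)$, and asymptotically more at error zero.

Several questions remain. We do not match the lower bound of Theorem~\ref{thm:exact}. Our two size lower bounds count the neurons that carry information forward, so they do not apply to networks with free skip connections, although the proof of Theorem~\ref{thm:depth-low} does. Finally, Theorems~\ref{thm:depth-up} and~\ref{thm:size-up} use different architectures, and we do not know whether a single one attains both bounds.

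\appendix

\section{Switching circuits}

A \emph{switch} takes two affine functions $a,b$ of the preceding layer and outputs $a$ if $b>0$ and $0$ otherwise. A \emph{circuit} consists of layers of switches followed by affine outputs. An input is \emph{regular} if its coordinates are distinct and lie in $(0,1)$.

\begin{lemma}\label{lem:convert}
Suppose that a circuit computes $\Rcal_r$ on all regular inputs. Double each of its layers and append a layer of size two. The resulting ReLU architecture approximates $\Rcal_r$ to arbitrary accuracy.
\end{lemma}
\begin{proof}
By induction on the layers, there is a finite set of affine functions of $\bx$ such that, at each $\bx$, every $a$ and $b$ in the circuit takes the value of one of them. Hence $|a|\le A$ on $[0,1]^d$ for some $A$. Let $X_\delta$ be the set of regular inputs at which every function in this set, other than the zero function, has absolute value at least $\delta$. Its measure tends to $1$ as $\delta\to0$.

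On $X_\delta$, every test satisfies $b\le0$ or $b\ge\delta$. With $M=2A/\delta$, each switch therefore equals
\[
\relu{a+M(b-\delta/2)}-\relu{M(b-\delta/2)} .
\]
Make this replacement everywhere, and clip the output $u$ to $\relu{u}-\relu{u-1}$. The error is zero on $X_\delta$ and at most $1$ elsewhere.
\end{proof}

We use the following operations freely. Affine maps cost nothing. One switch copies a value through a layer, erases it according to a bit, or computes a comparison or a threshold of bits. \emph{Copies are included in all our counts.} A list of $n$ numbers can be sorted with $\Ocal(1)$ layers and $\Ocal(n^2)$ switches: compare all pairs, breaking ties by position, add the results to obtain ranks, and use $\Ocal(1)$ switches for each pair of an entry and a rank. Batcher's network \cite{batcher} sorts $n$ records with $f$ fields using $\Ocal(\log^2n)$ layers of width $\Ocal(nf)$.

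\section{Finding pivots}

For a list $X$, let $\Phi_X(y)$ be the fraction of its entries that are at most $y$. In this section, $\|\cdot\|$ is the supremum norm.

\begin{lemma}\label{lem:sample}
Let $s\ge4$ and $N\le2^s$ be powers of two. There is a circuit with $\Ocal(1)$ layers and $Ns^{\Ocal(1)}$ switches that maps every list $X$ of $N$ numbers to a list $Y$ of $16s^{12}$ of its entries, possibly repeated, with $\|\Phi_Y-\Phi_X\|\le1/s$.
\end{lemma}
\begin{proof}
Let $\xi=1/(4s^6)$ and $\Delta=\xi^{-2}$. We first choose tuples $T_v\in[N]^\Delta$, one for each vertex $v$ of the hypercube $\{0,1\}^{\log_2N}$, such that
\begin{equation}\label{eq:sampler}
\E_v\big|\pi_v(A)-|A|/N\big|\le\xi\qquad\text{for all }A\subseteq[N],
\end{equation}
where $\pi_v(A)$ is the fraction of the entries of $T_v$ that lie in $A$. Choose all entries independently and uniformly. For a fixed $A$ and fixed signs $\varepsilon_v$, Hoeffding's inequality bounds the probability of $\E_v\varepsilon_v(\pi_v(A)-|A|/N)>\xi$ by $e^{-2\xi^2N\Delta}=e^{-2N}$. There are $4^N$ choices of $A$ and the signs, so suitable tuples exist.

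Let $Y_v$ be the list of entries of $X$ at the positions $T_v$, and write $\Phi_v=\Phi_{Y_v}$. Order the positions by value, and consider the prefixes of lengths $\lfloor iN/(2s^3)\rfloor$ for $0\le i\le2s^3$. Every prefix is one of these, or lies between two of them whose lengths differ by $N/(2s^3)$. Applying \eqref{eq:sampler} to these prefixes gives
\begin{equation}\label{eq:avg}
\E_v\|\Phi_v-\Phi_X\|\le\frac1{2s^3}+2s^3\xi=s^{-3}.
\end{equation}

For every edge $uu'$ of the hypercube, the circuit computes its \emph{length} $\|\Phi_u-\Phi_{u'}\|$. The supremum is attained at an entry of one of the two lists, so this takes $\Ocal(1)$ layers and $\Delta^{\Ocal(1)}$ switches per edge. Join $v$ to $u$ by the path that corrects the bits from left to right. Let $\mathrm{score}(v)$ be the total length of this path, averaged over all $u$. The score is a fixed linear function of the edge lengths. By the triangle inequality and \eqref{eq:avg},
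\[
\|\Phi_v-\Phi_X\|\le\E_u\|\Phi_v-\Phi_u\|+s^{-3}\le\mathrm{score}(v)+s^{-3}.
\]
If $v$ and $u$ are independent and uniform, then the vertex reached after treating any given number of bits is uniform. So by \eqref{eq:avg}, each of the at most $s$ steps has expected length at most $2s^{-3}$. Hence some vertex has score at most $2s^{-2}$.

The circuit marks all such vertices, identifies the first one using prefix sums of the marks, and outputs its list $Y_v$. The error is at most $2s^{-2}+s^{-3}\le1/s$.
\end{proof}

\begin{lemma}\label{lem:pivot}
Let $m\ge2$ be a power of two and $0<\eta\le1/2$. There is a circuit with $m\eta^{-\Ocal(1)}$ switches that receives a list $X\in[0,1)^m$ and a number $\nu$, and outputs pivots $p,q\in[0,1]$ such that:
\begin{enumerate}
\item $p<y<q$ for every $y\in(0,1)$ with $|\Phi_X(y)-\nu|\le\eta$;
\item at most $8\eta m+\alpha$ entries of $X$ lie in $(p,q)$, where $\alpha$ bounds the multiplicity of each positive value in $X$.
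\end{enumerate}
The circuit has $\Ocal(\log^*m)$ layers, and $\Ocal(1)$ layers if $m\le2^{1/\eta}$.
\end{lemma}
\begin{proof}
Fix $a$ so that the circuit of Lemma~\ref{lem:sample} has at most $Ns^a$ switches and $|Y|^2\le s^a$. Let $s_0=\Ocal(1/\eta)$ be a power of two that exceeds both $2/\eta$ and a large constant, and let $s_{i+1}=2^{\lfloor s_i/(3a)\rfloor}\ge2s_i$.

Step $i$ receives a list of length $m_i$, where $m_0=m$. If $m_i>2^{s_i}$, it cuts the list into groups of size $2^{s_i}$, applies Lemma~\ref{lem:sample} with $s=s_i$ to each, and concatenates the results. Otherwise it applies the lemma to the whole list and stops. All lengths are powers of two, and they decrease until the last step. There are $\Ocal(\log^*m)$ steps, and only one if $m\le2^{1/\eta}$. The costs decrease geometrically, since
\[
m_{i+1}s_{i+1}^a\le m_is_i^a\,2^{-s_i}\,2^{s_i/3}\le m_is_i^a/2 .
\]
The final list $Y$ satisfies $\|\Phi_Y-\Phi_X\|\le\sum_i1/s_i\le\eta$.

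Let $p$ be the largest entry $v$ of $Y$ with $\Phi_Y(v)<\nu-2\eta$, or $0$ if there is none. Let $q$ be the smallest entry with $\Phi_Y(v)>\nu+2\eta$, or $1$ if there is none. Computing them takes $\Ocal(1)$ layers and $\Ocal(|Y|^2)$ switches. The first claim holds because $|\Phi_Y(y)-\nu|\le2\eta$.

For the second claim, note that the fractions of $X$ and of $Y$ in any interval or point differ by at most $2\eta$. Every entry $v$ of $Y$ in $(p,q)$ has $|\Phi_Y(v)-\nu|\le2\eta$. The copies of the smallest such entry form at most an $\alpha/m+2\eta$ fraction of $Y$, and the others form at most a $4\eta$ fraction. Passing back to $X$ adds $2\eta$.
\end{proof}

Both algorithms below maintain a set of \emph{candidates} that contains the target $y=\Rcal_r(\bx)$, together with the rank $\rho$ of $y$ among the candidates. To \emph{narrow} a list of candidates with pivots $p<y<q$, we erase its entries outside $(p,q)$ and decrease $\rho$ by the number of erased candidates that are at most $p$. Empty slots hold $0$. This takes $\Ocal(1)$ layers and $\Ocal(1)$ switches per slot.

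\section{Depth $\Ocal(\log\log d)$, width $\Ocal(d)$ median computation}\label{app:depth-up}

We say that a function $h$ \emph{isolates} $j\in S$ if $h(j)\ne h(j')$ for all other $j'\in S$.

\begin{lemma}\label{lem:hash}
Let $1\le k\le N$, $0<\theta\le1$, $H=\lceil3\theta^{-1}\log(eN/k)\rceil$ and $R=\lceil15k/\theta\rceil$. There are $h_1,\dots,h_H:[N]\to[R]$ such that for every $S\subseteq[N]$ with $|S|\le k$, there are at most $\theta Hk$ pairs $(j,a)\in S\times[H]$ for which $h_a$ does not isolate $j$.
\end{lemma}
\begin{proof}
It suffices to treat $|S|=k$. Choose the functions at random and reveal their $Hk$ values on $S$ one at a time. Each value repeats an earlier value of the same function with conditional probability at most $k/R$. The number of non-isolated pairs is at most twice the number of repetitions. With $u=\lceil\theta Hk/2\rceil$, the probability of at least $u$ repetitions is at most
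\[
\binom{Hk}{u}\Big(\frac kR\Big)^u\le\Big(\frac{2ek}{\theta R}\Big)^u\le e^{-u}<\Big(\frac{eN}{k}\Big)^{-k}.
\]
A union bound over $S$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth-up}}

We may assume that $d$ is large. Let $\kappa>0$ be a sufficiently small constant, and then let $n_0$ be a sufficiently large constant. The candidates stay in their original $d$ slots throughout. First apply Lemma~\ref{lem:pivot} with a small constant $\eta$ to the input padded with zeros, for which $\Phi_X(y)$ is known. After narrowing, at most $\lfloor d/n_0\rfloor$ candidates remain. This takes $\Ocal(\log^*d)$ layers of width $\Ocal(d)$.

Suppose that at most $k$ candidates remain, where $n=d/k\ge n_0$. Apply Lemma~\ref{lem:hash} with $N=d$ and $\theta=n^{-\kappa}$. For each $a\in[H]$ and $c\in[R]$, form the sum of the candidates that $h_a$ sends to $c$, and erase it if there is more than one. Pad the resulting list $X$ with zeros to a power of two $m\in[HR,2HR]$, and let $z$ be its number of zeros.

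Each candidate occurs at most $H$ times in $X$, and at most $\theta Hk$ occurrences are missing in total. Hence
\[
\Big|\Phi_X(y)-\frac{z+H\rho}{m}\Big|\le\eta,\qquad\text{where }\eta=\frac{\theta Hk}{m}\in\big[\theta^2/32,\ \theta\big].
\]
Apply Lemma~\ref{lem:pivot} and narrow. At most $8\theta Hk+H$ entries of $X$ lie between the pivots, so at most $k'=\lfloor9\theta k+1\rfloor$ candidates remain. The width of this round is $\Ocal(d)+k\theta^{-\Ocal(1)}\log n$, which is $\Ocal(d)$ for small $\kappa$.

If $k'=1$, the sum of all slots is $y$. Otherwise $k'\le18\theta k$, so $d/k'\ge n^{1+\kappa}/18\ge n^{1+\kappa/2}$. There are therefore $\Ocal(\log\log d)$ rounds. Since $m=\Ocal(d)$ and $1/\eta\ge n^\kappa$, all but the first $\Ocal(\log\log\log d)$ rounds have $m\le2^{1/\eta}$ and take $\Ocal(1)$ layers. The first rounds take $\Ocal(\log^*d)$ layers each. The total is $\Ocal(\log\log d)$, and Lemma~\ref{lem:convert} finishes the proof. \qed

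\section{Size $\Ocal(d\log^*d)$ median computation}\label{app:size-up}

\subsection{Packing step}

\begin{lemma}\label{lem:decode}
Let $1\le k\le B$ and $B\ge4$. Consider $B$ records, where record $j$ is $(1,x_j,\lambda_j)$ for $j$ in some set $S$ and is zero otherwise, and the $x_j$ are distinct and positive. There is a circuit with $(\log B)^{\Ocal(1)}$ layers and width $k(\log B)^{\Ocal(1)}$ that outputs $k$ records. If $|S|\le k$, these are the records of $S$ padded with zeros. Otherwise they are all zero.
\end{lemma}

The width bound includes the first layer, which reads only a linear sketch of the input.

\begin{proof}
For each positive $k_i=\lfloor k/2^i\rfloor$, take the functions of Lemma~\ref{lem:hash} with parameters $N=B$, $k_i$ and $\theta=1/2$. Together they form a family $h_1,\dots,h_H:[B]\to[R]$ with $H=\Ocal(\log^2B)$ and $R=\Ocal(k)$. In any set of at most $k_i$ positions, all but at most $k_{i+1}$ are isolated by some member of the family.

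Extend each record $j\in S$ by the fields $h_1(j),\dots,h_H(j)$. This is a linear operation, since these fields are constant multiples of the first field. The first layer stores $|S|$ and a table whose cell $(a,c)$ is the sum of the extended records with $h_a(j)=c$.

A cell whose first field is $1$ holds a single extended record. In each phase, we copy these cells, sort them by $x_j$, and erase duplicates. We save the records found and subtract them from the table. To subtract them from row $a$, we append a marker with key $c+1/2$ and zero contents for each $c\in[R]$, and sort using the field $h_a(j)$ as the key. We then replace the contents by their prefix sums, keeping the keys, and sort again to bring the markers to the front in order. The differences of consecutive markers are the amounts to subtract.

With Batcher's network, a phase has depth $(\log B)^{\Ocal(1)}$ and width $k(\log B)^{\Ocal(1)}$. If $|S|\le k$, then at most $k_i$ records remain after $i$ phases, so $\Ocal(\log B)$ phases find all of them. A last sort moves the saved records to the first $k$ slots. We erase the output if $|S|>k$.
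\end{proof}

\begin{lemma}\label{lem:partition}
Let $2\le B\le m$ be powers of two and $P=2\log_2(2B)$. There are $P$ partitions of $[m]$ into blocks of size $B$ with the following property. If at most half of the blocks of each partition are marked, then fewer than $2m/B$ positions lie in a marked block of every partition.
\end{lemma}
\begin{proof}
Choose independent uniform partitions into labelled blocks, and let $u=2m/B$. For a fixed marking, a fixed set of $u$ positions is covered in every partition with probability at most $2^{-Pu}$. There are at most $2^{Pm/B}=2^{Pu/2}$ markings, and $\binom mu<(2B)^u=2^{Pu/2}$ sets.
\end{proof}

Let $\kappa>0$ be a sufficiently small constant, and then let $n_0$ be a sufficiently large constant. Define $n_{i+1}=2^{\lfloor n_i^\kappa\rfloor-1}$, so that $n_{i+1}\ge n_i^2$. For $n$ in this sequence, an \emph{$(m,n)$-package} is a circuit of width at most $mn^{-0.4}$ that holds at most $m/n$ candidates and, after at most $n^{0.1}$ layers, outputs a list with each of them exactly once and zeros elsewhere. The length of this list is also at most $mn^{-0.4}$.

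\begin{lemma}\label{lem:pack}
Let $m\ge n_0$ be a power of two. Consider a list of $m$ slots with at most $m/n_0$ candidates. With $\Ocal(\log^*m)$ layers of width $\Ocal(m)$, the candidates can be distributed among $(m,n_i)$-packages, at most one for each $i\ge0$.
\end{lemma}
\begin{proof}
At stage $i$, the list contains at most $m/n$ candidates, where $n=n_i$. Let $B=\min\{m,2n_{i+1}\}$ and $k=\lfloor B/\sqrt n\rfloor$. We stop after the first stage with $B=m$. So there are $\Ocal(\log^*m)$ stages, and in each of them $n\le B$ and $k\ge1$.

Take the partitions of Lemma~\ref{lem:partition}. Call a block \emph{light} if it has at most $k$ candidates. In each partition, the fraction of blocks that are not light is less than $1/\sqrt n$. For a position $j$, let
\[
\lambda_j=\sum_{a=1}^P2^{-a}\cdot\mathbf 1\{\text{the block of $j$ in partition $a$ is light}\}.
\]
The bits for the blocks use $Pm/B=\Ocal(m)$ switches, and $\lambda_j$ is linear in them. Remove from the list every candidate with $\lambda_j>0$, and form its record $(1,x_j,\lambda_j)$. This takes $\Ocal(1)$ layers of width $\Ocal(m)$. If $B<m$, fewer than $2m/B=m/n_{i+1}$ candidates remain. If $B=m$, the only block is light and none remain.

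The package applies Lemma~\ref{lem:decode} to the removed records in every block of every partition. A record decoded in partition $a$ is kept only if $2^{-a}\le\lambda_j<2^{1-a}$, which means that $a$ is the first partition in which its block is light. So each removed candidate is output exactly once. The depth is $(\log B)^{\Ocal(1)}$ and the width is
\[
P\,\frac mB\,k\,(\log B)^{\Ocal(1)}\le mn^{-1/2}(\log B)^{\Ocal(1)} .
\]
Since $\log_2B\le n^\kappa$, both polylogarithmic factors are at most $n^{0.1}$.
\end{proof}

\subsection{Scheduling step and proof of Theorem~\ref{thm:size-up}}

Pad the input with zeros to a power of two $m_0<2d$, and let $m_j=m_0/2^j$. Round $j\ge0$ starts with a list $X$ of $m_j$ slots. Every candidate is either in $X$ or in a package that has not yet been delivered. Put $\eta=1/(16n_0)$. If $m_j\ge2n_0$, round $j$ does the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:pivot} to $X$ with $\nu=(z+\rho)/m_j$, where $z$ is the number of empty slots, and narrow $X$.
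\item Distribute the candidates left in $X$ among packages, using Lemma~\ref{lem:pack}.
\item Pause for $\lceil n_02^{j/2}\rceil$ layers.
\end{enumerate}
Packages run alongside these steps, and a finished package copies its output until it is delivered. Define the integer $\tau(n)$ by $2^{\tau(n)-1}\le(n/n_0)^{0.2}<2^{\tau(n)}$. An $(m_i,n)$-package created in round $i$ is \emph{delivered} at the start of round $i+\tau(n)$. The list of a round $j\ge1$ is the concatenation of the outputs delivered to it, padded with zeros.

\paragraph{Packages finish in time.} The pause just before delivery follows the creation of the package, and it lasts at least $n_02^{(\tau(n)-1)/2}\ge n^{0.1}$ layers.

\paragraph{The packages fit.} Fix $j$ and $n$. A package with parameter $n$ that was created before round $j$ and not delivered before round $j$ comes from a round $i\in[j-\tau(n),j-1]$. The values $m_i$ of these rounds sum to less than $2^{\tau(n)+1}m_j\le4n^{0.2}m_j$. Summing over $n\in\{n_0,n_1,\dots\}$, the total width of all such packages is at most
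\[
\sum_n4n^{-0.2}m_j\le m_j .
\]
In particular, the delivered outputs fit in $m_j$ slots.

\paragraph{The pivots are valid.} Since $\tau(n_0)=1$, an earlier package that is still undelivered in round $j$ has $n\ge n_1\ge n_0^2$. Together, such packages hold at most
\begin{equation}\label{eq:pending}
\sum_{n\ge n_1}4n^{-0.8}m_j\le8n_0^{-1.6}m_j\le\eta m_j
\end{equation}
candidates. Hence $|\Phi_X(y)-\nu|\le\eta$. By Lemma~\ref{lem:pivot}, the target lies between the pivots, and narrowing leaves at most $8\eta m_j+1\le m_j/n_0$ candidates in $X$. This is the hypothesis of Lemma~\ref{lem:pack}.

\paragraph{Output and size.} In the first round with $m_j<2n_0$, the bound \eqref{eq:pending} is less than $1$, so all candidates are in $X$. We sort $X$ and output its entry of rank $z+\rho$. Round $j$ has width $\Ocal(m_j)$, including all packages, so the number of switches is
\[
\sum_{j\ge0}\Ocal(m_j)\big(\log^*d+2^{j/2}\big)=\Ocal(d\log^*d).
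\]
Lemma~\ref{lem:convert} completes the proof. \qed

\section{Lower bounds proofs}\label{app:lower}

The following lemma makes our error bounds independent of the weights.

\begin{lemma}\label{lem:box}
Consider a box of dimension at most $d$ with side lengths $\ell_j$, and at most $d^2$ affine functions on it. There is a sub-box with side lengths $\ell_j/(8d^3)$ and centre $\bz$ such that each of the functions $f(\bx)=a_0+\sum_ja_jx_j$ satisfies
\[
|f(\bz)|\ge\max_{j\ge1}\frac{|a_j|\ell_j}{8d^2},\qquad\text{and}\qquad|f(\bx)-f(\bz)|\le\frac{|f(\bz)|}2\ \text{ on the sub-box.}
\]
\end{lemma}
\begin{proof}
Choose $\bz$ uniformly from the concentric box with sides $\ell_j/2$. Conditioning on all coordinates except the maximizing one shows that the first inequality fails for a given $f$ with probability at most $1/(2d^2)$. So some $\bz$ satisfies it for all the functions. On the sub-box, $|f(\bx)-f(\bz)|\le\sum_j|a_j|\ell_j/(16d^3)$, which gives the second inequality.
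\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth-low}}

Assume $r\le\lceil d/2\rceil$, and note that $w\le d^2$. We maintain a cube of side $\ell$ on which the layers treated so far are affine, and a set $J$ of coordinates that all range over the same interval $[u,u+\ell]$. Exactly $r-1$ of the other coordinates range below this interval, and the rest range above it. Thus $\Rcal_r(\bx)=\min_{j\in J}x_j$ on the cube. Initially $r-1$ coordinates range over $[0,1/2]$, and the others range over $[1/2,1]$ and form $J$. So $|J|\ge d/2$.

The pre-activations of the next layer are affine on the cube. For each of them, join by an edge the two coordinates $j_1,j_2\in J$ with the largest and second largest absolute coefficients. By Tur\'an's theorem, a graph with $n$ vertices and at most $w$ edges has an independent set of size at least $n^2/(2w+n)$. So there is an independent set $J'\subseteq J$ with $|J'|\ge|J|^2/(3w)$.

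Replace all the coordinates of $J'$ by one common variable. This reduces the largest absolute coefficient $A$ of a pre-activation by a factor of at most $2d$. Indeed, the only case to check is $j_1\in J'$ and $|a_{j_1}|=A$, and then $j_2\notin J'$. Either $|a_{j_2}|\ge A/(2d)$, or the coefficient $\sum_{j\in J'}a_j$ of the common variable has absolute value at least $A/2$.

Now let the common variable range over $[u,u+\ell/4]$, let the coordinates of $J\setminus J'$ range over $[u+3\ell/4,u+\ell]$, and let each other coordinate range over a quarter of its interval. Lemma~\ref{lem:box} gives a point at which each pre-activation has absolute value at least $A\ell/(64d^3)$. On the $d$-dimensional cube of side $\ell/(64d^4)$ around this point, no pre-activation changes sign. This restores the invariant with $J'$ in place of $J$.

After all $k-1$ hidden layers, $\ell=\frac12(64d^4)^{1-k}$ and
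\[
|J|\ge3w\Big(\frac d{6w}\Big)^{2^{k-1}}\ge2,
\]
by the assumption on $w$. The network is affine on the final cube. Suppose that $1,2\in J$, and let $\bv=\frac\ell8(\mathbf e_1-\mathbf e_2)$. Consider the points of the cube with $x_1,x_2\in u+[\ell/4,5\ell/16]$ and $x_j\ge u+\ell/2$ for all other $j\in J$. They have volume at least $(\ell/16)^d$, and each satisfies
\[
2\Rcal_r(\bx)-\Rcal_r(\bx+\bv)-\Rcal_r(\bx-\bv)=\ell/4-|x_1-x_2|\ge\ell/8 .
\]
The same expression vanishes for $\Ncal$. By the Cauchy--Schwarz inequality, the squared errors at $\bx$ and $\bx\pm\bv$ sum to at least $\ell^2/384$. Integrating gives $\err(\Ncal,\Rcal_r)\ge(\ell/16)^d\ell^2/1152=d^{-\Ocal(kd)}$. \qed

\subsection{Ordered regions}

Both size lower bounds construct a region of the following form.

\begin{definition}
A \emph{$(t,L)$-region} is specified by a set $F\subseteq[d]$ of \emph{free} coordinates, a graph on $F$ of maximum degree at most $t$ with a proper colouring $c:F\to[t]$, numbers $0<\sigma\le1$, $\gamma\ge2$ and $0\le\delta\le\sigma\gamma^{-L}$, and a closed interval $I_j\subseteq[\sigma,1]$ of length $2\delta$ for each $j\notin F$. It consists of all $\bx$ such that
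\begin{itemize}
\item $x_j\in I_j$ for $j\notin F$, and $\sigma\gamma^{-L}\le x_j\le\sigma$ for $j\in F$;
\item $x_j\ge\gamma x_i$ for every edge $ij$ with $c(j)>c(i)$.
\end{itemize}
\end{definition}

We always have $t\ge2$. Let $i^\uparrow$ and $i^\downarrow$ be the sets of vertices reachable from $i$ by paths of increasing and decreasing colour, including $i$ itself. Each has at most $1+t+\dots+t^{t-1}\le t^t$ elements.

\begin{lemma}\label{lem:bottleneck}
Let $\Xcal$ be a $(t,4t+3)$-region with $|F|\ge3d/4$, and let $4t^t\le r\le\lceil d/2\rceil$. Suppose that some layer of $\Ncal$, possibly the output, is affine on $\Xcal$ and has fewer than $3d/4$ neurons. Then $\Ncal\ne\Rcal_r$ at some point of $\Xcal$, and $\err(\Ncal,\Rcal_r)\ge(\delta/2)^{d+2}/16$.
\end{lemma}
\begin{proof}
The linear part of this layer vanishes on a nonzero vector $\bv$ supported on $F$. Normalize it so that $\|\bv\|_\infty=v_i=1$. We find a point of $\Xcal$ at which coordinate $i$ has rank $r$.

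Start with $A=i^\downarrow\setminus\{i\}$, and add vertices of $F\setminus i^\uparrow$ in order of increasing colour until $|A|=r-1$. This is possible because $t^t\le r$ and $|F|-t^t\ge d/2$. If a vertex is in $A\cup\{i\}$, then all its neighbours of smaller colour are in $A$. Define $e(j)=c(j)$ on $A$, $e(i)=t+1$, and $e(j)=t+1+c(j)$ on the rest of $F$. Then $e$ and $c$ orient every edge in the same way.

Write $L=4t+3$. Let $y_j=\sigma\gamma^{2e(j)-L}$ for $j\in F$, and let $\varrho=\sigma\gamma^{-L}/2$, so that $\varrho\le y_j/8$. The box
\[
Q=\{\bx:\ |x_j-y_j|\le\varrho\text{ for }j\in F,\ \ x_j\in I_j\text{ for }j\notin F\}
\]
lies in $\Xcal$, and $\Rcal_r(\bx)=x_i$ on it. Let $\bx\in Q$ have $|x_j-y_j|\le\varrho/2$ for all $j\in F$. Then $\bx'=\bx+\varrho\bv/2$ is in $Q$ and $\Ncal(\bx')=\Ncal(\bx)$, while the targets differ by $\varrho/2$. So the two squared errors sum to at least $\varrho^2/8$. Integrating over these $\bx$ and using $\varrho\ge\delta/2$ gives the bound.
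\end{proof}

\subsection{Proof of Theorem~\ref{thm:size-low}}

The next lemma treats one layer.

\begin{lemma}\label{lem:step}
Let $8\le t\le d$ and $L'\ge1$ be integers, and put $t'=t^{10t}$, $\Lambda=2L'+2t+6$ and $L=\Lambda^{t'}$. Let $\Xcal$ be a $(t,L)$-region with $\gamma\ge d^{10}$ and $\delta>0$, and consider at most $td$ affine functions. There is a $(t',L')$-region $\Xcal'\subseteq\Xcal$ on which none of them changes sign, with
\[
|F'|\ge|F|-d/t,\qquad\gamma'\ge\gamma,\qquad\delta'\ge\delta/d^{10}.
\]
\end{lemma}
\begin{proof}
Let $b=t^t$ and $k=b^3$. Write each function as $f=s_f+\sum_{j\in F}a_jx_j$, where $s_f$ is affine in the coordinates outside $F$. By Lemma~\ref{lem:box}, we can shrink the intervals $I_j$ by a factor $8d^3$ so that each $s_f$ has constant sign and $|s_f|\in[\beta_f/2,3\beta_f/2]$ for some $\beta_f\ge0$. Let $A_f=\max_{j\in F}|a_j|$. Functions with $A_f=0$ need no further attention.

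\paragraph{Choosing a scale.} Associate with $f$ the number $A_f\sigma/\beta_f$ and the ratios $A_f/|a_j|$ for its $k$ largest absolute coefficients on $F$, or for all of them if $|F|<k$. Division by zero gives $\infty$. The intervals $[\gamma^{\Lambda^u},\gamma^{\Lambda^{u+1}})$ with $0\le u<b^6$ are disjoint. So one of them, say $[g,g^\Lambda)$, contains an associated number of at most $(k+1)td/b^6$ functions. Call these functions \emph{exceptional}. Note that $g\ge\gamma$ and $g^\Lambda\le\gamma^L$.

Let $H_f=\{j\in F:|a_j|>A_f/g\}$, which is nonempty. If $f$ is not exceptional and $|H_f|<k$, then
\begin{equation}\label{eq:gap}
|a_j|\le A_fg^{-\Lambda}\ \text{ for }j\in F\setminus H_f,\qquad\text{and either }\ \beta_f>A_f\sigma/g\ \text{ or }\ \beta_f\le A_f\sigma g^{-\Lambda}.
\end{equation}

\paragraph{Fixing some coordinates.} Put each free coordinate in a set $T$ independently with probability $b^{-2}$. A set of size at least $k$ is missed with probability at most $e^{-b}$. Add to $T$ one element of every missed $H_f$ of size at least $k$, and one element of $H_f$ for every exceptional $f$. Also add every coordinate that lies in $H_f$ for more than $b^6$ of the functions with $|H_f|<k$. The expected size of $T$ is at most
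\[
\frac d{b^2}+td\,e^{-b}+\frac{(2k+1)td}{b^6}\le\frac{3d}{b^2}.
\]
Fix a set $T$ of at most this size, and let $U=\bigcup_{i\in T}i^\uparrow$ and $F'=F\setminus U$. Then $|U|\le3d/b\le d/t$.

Restrict each $j\in U$ to the interval $[y_j,2y_j]$, where $y_j=\sigma g^{-3-2(t-c(j))}$. Thus $\sigma g^{-2t-1}\le y_j\le\sigma g^{-3}$. Apply Lemma~\ref{lem:box} to the functions $s_f'=s_f+\sum_{j\in U}a_jx_j$ of the coordinates outside $F'$. Since $y_j\ge\delta$, this gives intervals of length $2\delta'$, where $\delta'=\delta/(8d^3)^2\ge\delta/d^{10}$. On them, each $s_f'$ has constant sign and
\begin{equation}\label{eq:killed}
|s_f'|\ge\max_{j\in U}\frac{|a_j|y_j}{16d^2}.
\end{equation}

\paragraph{The new region.} Keep the old edges inside $F'$, and add a clique on every $H_f$ that is disjoint from $U$. Each such $f$ is not exceptional and has $|H_f|<k$. The added graph has degree less than $b^9$, so it has a proper colouring $\varphi$ with $b^9$ colours. Let $c'=(c,\varphi)$, ordered lexicographically. Old edges keep their orientation, and both the degree and the number of colours are at most $b^{10}=t'$.

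Set $\sigma'=\sigma g^{-2t-4}$ and $\gamma'=g^2$. Then $\sigma'(\gamma')^{-L'}=\sigma g^{2-\Lambda}\ge\sigma\gamma^{-L}$, and these data define a $(t',L')$-region $\Xcal'$. On an old edge inside $U$, the ratio of the two coordinates is at least $g^2/2\ge\gamma$. On an old edge between $U$ and $F'$, the endpoint in $U$ has the larger colour and the ratio is at least $g^3$. Hence $\Xcal'\subseteq\Xcal$.

\paragraph{The signs.} Recall that $g\ge d^{10}$. There are three cases.
\begin{enumerate}
\item $H_f$ meets $U$. By \eqref{eq:killed}, $|s_f'|>A_f\sigma g^{-2t-2}/(16d^2)$, while the coordinates of $F'$ contribute at most $dA_f\sigma g^{-2t-4}$. So $f$ has the sign of $s_f'$.
\item $H_f$ misses $U$ and $\beta_f>A_f\sigma/g$. The coordinates of $F$ contribute at most $2dA_f\sigma g^{-3}<\beta_f/2$. So $f$ has the sign of $s_f$.
\item $H_f$ misses $U$ and $\beta_f\le A_f\sigma g^{-\Lambda}$. Let $i$ be the vertex of the clique $H_f$ with the largest colour $c'$. Then $|a_i|x_i>A_fx_i/g\ge A_f\sigma g^{1-\Lambda}$. The rest of $H_f$ contributes at most $dA_fx_i/g^2$. By \eqref{eq:gap}, all remaining terms contribute at most $(d+2)A_f\sigma g^{-\Lambda}$. So $f$ has the sign of $a_i$.
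\end{enumerate}
By \eqref{eq:gap}, these cases are exhaustive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size-low}]
Let $\ell=\lfloor4C/3\rfloor+1$, and define
\[
t_0=\max\{8,\lceil C\rceil\},\quad t_{i+1}=t_i^{10t_i},\qquad L_\ell=4t_\ell+3,\quad L_i=(2L_{i+1}+2t_i+6)^{t_{i+1}} .
\]
Put $K(C)=\max\{4t_\ell^{t_\ell},40(L_0+\ell)\}$. Since $t_{i+1}\le2^{2^{t_i}}$ and $L_i\le L_{i+1}^{2t_\ell}$, we have $K(C)\le\tow(\Ocal(C))$. The assumption $r\ge K(C)$ ensures that $t_i\le d$ for all $i\le\ell$.

Start from the $(t_0,L_0)$-region with $F=[d]$, no edges, $\sigma=1$, $\gamma=d^{10}$ and $\delta=\gamma^{-L_0}$. If the first $i$ hidden layers are affine on the current region, then so are the at most $Cd$ pre-activations of layer $i+1$. Lemma~\ref{lem:step} then makes layer $i+1$ affine as well. If there is no such layer, we apply the lemma to the empty family.

After $\ell$ steps we have a $(t_\ell,4t_\ell+3)$-region with $|F|\ge d-\sum_id/t_i\ge3d/4$ and $\delta\ge d^{-10(L_0+\ell)}$. Since $\ell\cdot3d/4>Cd$, either one of the first $\ell$ hidden layers has fewer than $3d/4$ neurons, or there are fewer than $\ell$ hidden layers and the output is affine on the region. In both cases, Lemma~\ref{lem:bottleneck} gives
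\[
\err(\Ncal,\Rcal_r)\ge(\delta/2)^{d+2}/16\ge d^{-K(C)d}.
\]
For the last claim, take $C=c\log^*d$ with $c$ small enough that $K(C)<\log d$ for all large $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

A \emph{corner} with base point $\bz\in[0,1)^d$ is a set of the form
\[
Q=\{\bx:\ x_j=z_j\text{ for }j\notin F,\ \ 0\le x_j<\eta\text{ for }j\in F\},
\]
where $0<\eta\le1$ and $F=\{j:z_j=0\}$ is the set of free coordinates. Every point of $Q$ is the base point of a corner contained in $Q$.

A finite family of CPWL functions is \emph{$t$-local} on $Q$ if each member has a \emph{scope} of at most $t$ free coordinates that determine its value on $Q$, and each coordinate is in at most $t$ scopes. This property passes to smaller corners.

\begin{lemma}\label{lem:local}
Let $t\ge8$. Consider at most $td/4$ CPWL functions that agree on a corner $Q$ with affine combinations of a $t$-local family. There is a corner $Q'\subseteq Q$, with at most $d/t$ fewer free coordinates, on which the family extends to a $t^{13}$-local family whose affine combinations include $\relu f$ for each of the given functions $f$.
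\end{lemma}
\begin{proof}
Whenever a given function is nonzero at the base point, we shrink $\eta$ so that it has that sign on the whole corner. Call $f$ \emph{wide} if it vanishes at the base point and depends on more than $t^{10}$ coordinates on the corner. A function that is not wide remains so on smaller corners.

For a free coordinate $j$, let $N(j)$ be the union of the scopes that contain it, so $|N(j)|\le t^2$. Let $\bx^{j}$ be $\bx$ with coordinate $j$ set to $0$. The differences $f(\bx)-f(\bx^j)$ lie in a linear space of dimension at most $t$, whose members depend only on the coordinates in $N(j)$. So there are at most $t$ points of the corner, equal to $\bz$ outside $N(j)$, such that only the zero member vanishes at all of them. These points $\bx$ and their companions $\bx^j$ are the \emph{test points} of $j$. If $f$ depends on coordinate $j$, then it is nonzero at some test point of $j$.

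Suppose that $W\ge1$ functions are wide. There are at most $2td$ pairs of a coordinate and one of its test points. By averaging, at some test point at least $Wt^9/(2d)$ wide functions are nonzero, and hence at least one. Move the base point there. These functions stop being wide, and at most $t^2$ coordinates stop being free. Repeat on the new corner until no wide function remains.

While $W\ge d/t^5$, each move removes at least $t^4/2$ wide functions. So the number of moves is at most $d/(2t^3)+d/t^5$, and at most $d/(2t)+d/t^3$ free coordinates are lost.

Now each $f$ either has constant sign, in which case $\relu f$ is $f$ or $0$, or depends on at most $t^{10}$ coordinates, in which case we add $\relu f$ to the family. At most $d/(4t)$ coordinates lie in more than $t^{12}$ of the new scopes. We fix them at small positive values. The family is now $t^{13}$-local, and the total loss is at most $d/t$.
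\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\Ncal$ equal $\Rcal_r$ on $[0,1]^d$ and have size at most $Cd$, where $C\ge1$. Put $\ell=\lfloor4C/3\rfloor+1$, $t_0=\max\{8,\lceil4C\rceil\}$ and $t_{i+1}=t_i^{13}$. Start with the corner $[0,1)^d$ and the family of coordinate functions, and apply Lemma~\ref{lem:local} to the pre-activations of each layer in turn. We obtain a corner $Q$ with $|F|\ge3d/4$ on which every neuron in the first $\ell$ hidden layers is an affine combination of a $t_\ell$-local family.

Let $t=t_\ell^2$, and join two free coordinates if they share a scope. This graph has degree less than $t$, so it has a proper colouring with $t$ colours. Let $\Xcal$ be the corresponding $(t,4t+3)$-region with $\delta=0$, $I_j=\{z_j\}$ and $\sigma=1/\gamma$. For large $\gamma$, this is a valid region contained in $Q$.

We claim that each member of the family is affine on $\Xcal$ when $\gamma$ is large. As a function of its scope, it is affine on every cell of some finite hyperplane arrangement. On $\Xcal$, the numbers $1$ and $x_j$, for $j$ in the scope, appear in a fixed order, and each exceeds the next by a factor of at least $\gamma$. So for large $\gamma$, the affine function defining each hyperplane has the sign of its leading nonzero coefficient throughout $\Xcal$. This proves the claim.

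The first $\ell$ hidden layers are therefore affine on $\Xcal$. As in the proof of Theorem~\ref{thm:size-low}, one of them, or else the output, is affine and has fewer than $3d/4$ neurons. Since $\Ncal$ is exact, Lemma~\ref{lem:bottleneck} forces $r<4t^t$. Finally, $t=t_0^{2\cdot13^\ell}$, so $\log\log\log r=\Ocal(C)$.
\end{proof}

\end{document}
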